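\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\reals{{\mathbb R}}
\def\ints{{\mathbb Z}}
\def\eps{{\varepsilon}}
\def\conv{{\rm conv}}
\def\OPT{{\rm OPT}}
\def\Lap{{\rm Lap}}
\def\poly{{\rm poly}}
\def\td{{\sf td}}
\def\B{{\cal B}}

\title{How to Stay on the Grid Privately:\\ Empty Polytopes and Private Quasi-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider privately maximizing a quasi-concave function, such as the Tukey depth, on a finite domain $G\subseteq\reals^d$ with $d\ge2$. The exponential mechanism returns a point of $G$, and its error grows like $\log|G|$. Other known algorithms depend on $|G|$ only through $\log^*|G|$, but their output generally lies outside $G$. We show that the price of staying in $G$ is governed by the largest number $h$ of vertices of an empty convex polytope spanned by $G$.

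For every finite $G$, we give an $(\eps,\delta)$-differentially private algorithm that maximizes any quasi-concave function of sensitivity $1$ over $G$, with additive error $\poly(d,\log h)\cdot 2^{O(\log^*|G|)}\cdot\eps^{-1}\log(1/\delta)$. Conversely, error $\Omega(\eps^{-1}\log h)$ is necessary on every $G$ with $h\ge 2^{10}$, provided that $\delta$ is at most a small constant times $\eps/\log h$.

A grid of side $X$ has $h=2^d$. As a consequence, feasible integer programs on the grid, with arbitrary convex constraints, can be solved privately while violating $\poly(d)\cdot2^{O(\log^*X)}\cdot\eps^{-1}\log(1/\delta)$ constraints. We also show that the number $n$ of points needed to privately find a \emph{grid} point in their convex hull is $2^d\log^*X$, up to factors polynomial in $d$ and $\log(n/\delta)$, for constant $\eps$ and $\delta\le 1/(4n)$. The algorithms are not computationally efficient.
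\end{abstract}

\section{Introduction}

The answer to an optimization problem often has to come from a prescribed set. It may have to be an integer vector, or one of a list of sites. We ask what this requirement costs when the input is sensitive and the algorithm must be differentially private.

\begin{definition}[Dwork et al.~\cite{DMNS}]
A database is a sequence of $n$ records, and two databases are \emph{neighbors} if they agree in all positions but one. A randomized algorithm $\cal A$ is $(\eps,\delta)$-\emph{differentially private} if $\Pr[{\cal A}(S)\in E]\le e^{\eps}\Pr[{\cal A}(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

Throughout, $0<\eps\le1$ and $0<\beta,\delta<1/2$. Logarithms are binary unless indicated otherwise, and $\log^*$ is taken to be at least $1$.

Kaplan, Sharir and Stemmer~\cite{KSS} studied how to privately find a point in the convex hull of $n$ points of the grid $G=\{0,1/X,\dots,1\}^d$. Their problem statement allows an output outside $G$, and their algorithm uses this freedom to maximize the Tukey depth over the whole cube. We remove the freedom. We do so for an arbitrary finite domain, and for an arbitrary function that shares the two relevant properties of the Tukey depth.

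\medskip
\setlength{\fboxsep}{10pt}
\noindent\fbox{\parbox{0.94\textwidth}{
{\bf Private Quasi-Concave Optimization over $G$.}\\
Let $G\subseteq\reals^d$ be a public finite set. Each database $S$ defines a \emph{score} $q_S:G\to\reals$ with two properties.
\begin{enumerate}
\item {\bf Sensitivity $1$:} $|q_S(x)-q_{S'}(x)|\le1$ for all neighbors $S,S'$ and all $x\in G$.
\item {\bf Quasi-concavity:} $q_S(z)\ge\min_{x\in B}q_S(x)$ whenever $B\subseteq G$ and $z\in G\cap\conv(B)$.
\end{enumerate}
Put $\OPT=\max_{x\in G}q_S(x)$. Privately return a point $z\in G$ whose \emph{error} $\OPT-q_S(z)$ is as small as possible.
}}
\medskip

The answer depends on the shape of $G$. If $G$ lies on a line, the error is a function of $\log^*|G|$. If $G$ lies on a circle, every score is quasi-concave, and we face an unstructured selection problem. A planar grid contains polynomially large subsets in convex position, so it is not obvious which of these two cases it resembles.

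What matters is whether such subsets enclose other points of $G$. A \emph{hole} of $G$ is a set $V\subseteq G$ such that $\conv(V)\cap G=V$ and no point of $V$ lies in the convex hull of the others. We write $h(G)$ for the size of the largest hole. This is also the \emph{Helly number} of $G$, a notion that applies to infinite sets as well (Section~\ref{sec:helly}). The grid has $h=2^d$, whatever its side length~\cite{Doignon}.

\subsection{Previous Work}

The exponential mechanism~\cite{MT} has error $O(\eps^{-1}\log(|G|/\beta))$ with probability $1-\beta$. For $d=1$, Beimel, Nissim and Stemmer~\cite{BNS} reduced the dependence on the domain to $2^{O(\log^*|G|)}$. Cohen et al.~\cite{CLNSS} showed that an exponential in $\log^*|G|$ is necessary for general scores. For the special task of finding a point between the smallest and largest input, the right dependence is nearly linear in $\log^*|G|$~\cite{BNSV,CLNSS}.

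For $d\ge2$, Beimel, Moran, Nissim and Stemmer~\cite{BMNS} obtained a bound in terms of $\log^*|G|$ by choosing one coordinate at a time. This method was developed further in~\cite{KMST,NTY,KT}. Once a few coordinates are fixed, the remaining flat may miss every good point of $G$, so these algorithms work on a refinement of the grid. The faster algorithms of~\cite{KSS,KMMST,ENNV}, for convex hulls and linear programs, also have unrestricted outputs. When the output must lie in $G$, we know of no earlier general bound that improves on the exponential mechanism, even for the planar grid.

Helly numbers are a standard tool in integer optimization~\cite{Hoffman,BO,DLOR}. They also appear in recent work of Wang and Ye~\cite{WY} on private language generation.

\subsection{Our Construction}

Our main theorem is more general than the problem above. It allows any score of sensitivity $1$, and a set $Z\supseteq G$ of legal outputs that may be infinite.

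\begin{theorem}\label{thm:main}
Let $Z\subseteq\reals^d$ have Helly number $h<\infty$, and put $\ell=\log(2h)$. Let $G\subseteq Z$ be finite and nonempty, and let $q_S:G\to\reals$ have sensitivity $1$. There is an $(\eps,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, returns a point of
\[
Z\cap\conv\{x\in G\mid q_S(x)\ge\OPT-\Delta\},
\]
where
\[
\Delta=2^{O(\log^*|G|)}\cdot\frac{d^7\ell^2}{\eps}\left(d^3\ell\log(2d)+\log\frac1{\beta\delta}\right).
\]
In particular, if $Z=G$ and $q_S$ is quasi-concave, this point has error at most $\Delta$.
\end{theorem}

Large holes are an obstruction in every domain that contains them.

\begin{theorem}\label{thm:lower}
Let $G\subseteq\reals^d$ be finite with $h=h(G)\ge2^{10}$. Put $n=\lfloor1/\eps\rfloor\,(\lfloor\log_{32}h\rfloor-1)$, and let $\delta\le1/(10n)$. There is a quasi-concave score of sensitivity $1$ on $G$ for which every $(\eps,\delta)$-differentially private algorithm with outputs in $G$ has, on some database, error $n$ with probability greater than $1/2$.
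\end{theorem}

The one-dimensional lower bound of~\cite{CLNSS} also transfers to every $G$: order $G$ by a linear function that is injective on it, and note that a score that is quasi-concave in this order is quasi-concave on $G$. Thus, apart from its dependence on $d$, $\eps$, $\beta$ and $\delta$, the bound in Theorem~\ref{thm:main} is polynomial in two quantities, $\log h$ and $2^{\log^*|G|}$, each of which is necessary.

For example, Horton's planar sets have $h\le6$~\cite{Horton}, so they behave like a line although no three of their points are collinear. A set of $N$ random points in a square typically has $h=\Theta(\log N/\log\log N)$~\cite{BGS}. There both of our bounds are polynomial in $\log\log N$.

On the grid we have $\ell=d+1$, so $\Delta$ is polynomial in $d$. The same holds for the mixed-integer set $Z=\ints^k\times\reals^{d-k}$, whose Helly number is $(d-k+1)2^k$~\cite{Hoffman,AW}. The next statement therefore covers integer and mixed-integer programming.

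\begin{corollary}\label{cor:ip}
Let $G$, $Z$ and $\Delta$ be as in Theorem~\ref{thm:main}, and let $c:\reals^d\to\reals$ be a public convex function. There is an $(\eps,\delta)$-differentially private algorithm, whose records are arbitrary convex sets, with the following guarantee. If some $x^*\in G$ lies in all the sets, then with probability at least $1-\beta$ the algorithm returns a point $z\in Z$ that satisfies $c(z)\le c(x^*)$ and lies in all but $O(d\Delta)$ of the sets.
\end{corollary}

When the records are points or halfspaces, the dependence on $\log^*|G|$ becomes linear.

\begin{theorem}\label{thm:linear}
Let $G$, $Z$, $h$ and $\ell$ be as in Theorem~\ref{thm:main}. For some
$k_0=\left(d\,\ell\log\frac{n}{\beta\delta}\right)^{O(1)}\cdot\eps^{-1}\log^*|G|$,
each of the following tasks can be performed with $(\eps,\delta)$-differential privacy and success probability at least $1-\beta$.
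\begin{enumerate}
\item[(a)] Given $n\ge hk_0$ points of $G$, where $Z=G$, return a point of $G$ of Tukey depth at least $n/(2h)$. Such a point lies in the convex hull of the input.
\item[(b)] Given $n$ halfspaces with a common point in $G$, return a point of $Z$ that lies in all but $(d+1)k_0$ of them.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:piplower}
Let $\delta\le1/(4n)$. Suppose that a $(1,\delta)$-differentially private algorithm, given any $n$ points of a finite set $G$, returns a point of $G$ in their convex hull with probability at least $1/2$. Then $n\ge h(G)/11$. If $G=\{0,1/X,\dots,1\}^d$, then also $n\ge2^{d-1}(\log^*X-\log^*n-O(1))$.
\end{theorem}

\medskip\noindent{\bf Overview.}
The method of~\cite{BMNS} gives a real point in the convex hull of the nearly optimal points of $G$. Our aim is to find $d+1$ such real points whose simplex contains a point of $Z$.

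We apply that method after lifting each $x\in G$ to the matrix $\hat x\hat x^{\top}$, where $\hat x=(x,1)$. The result is the moment matrix of some unknown distribution on nearly optimal points. We show that any such matrix defines a partition in which, for every hyperplane, a suitably random part avoids being crossed with probability $\Omega(1/d)$. This needs no assumption on general position or on the distances between the points.

Repeating the step inside each part gives a tree of depth $O(d\ell)$. Each leaf holds a subset of $G$ and a real point in the convex hull of that subset. A given hyperplane crosses a random leaf with probability less than $1/h$. A center point argument then shows that the real points at some $d+1$ leaves surround a point of $Z$.

The tree has too many nodes to be computed privately. Instead we guess the $d+1$ leaves and compute only the paths that lead to them. A guess rarely succeeds, but it can be repeated until it does, with a loss that is only logarithmic in the inverse of the success probability~\cite{LT}.

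\section{Preliminaries}

\subsection{Tools from differential privacy}

We use two standard facts~\cite{DR}. Adding Laplace noise $\Lap(1/\eps)$ to a quantity of sensitivity $1$ is $(\eps,0)$-private, and $\Pr[\Lap(1/\eps)>a]=\frac12e^{-\eps a}$ for $a\ge0$. An adaptive composition of $J$ algorithms, each $(\eps,\delta)$-private, is $(J\eps,J\delta)$-private.

\begin{theorem}[Beimel, Nissim and Stemmer~\cite{BNS}]\label{thm:bns}
Let $T\subseteq\reals$ be finite, and let $Q_S:T\to\reals$ be quasi-concave and of sensitivity $1$. There is an $(\eps,\delta)$-private algorithm that, with probability at least $1-\delta$, returns $t\in T$ with
$Q_S(t)\ge\max_TQ_S-2^{O(\log^*|T|)}\,\eps^{-1}\log(1/\delta)$.
\end{theorem}

The statement in~\cite{BNS} assumes a promised lower bound on the maximum. To get the form above, estimate the maximum with Laplace noise and shift $Q_S$ accordingly.

\begin{theorem}[Cohen et al.~\cite{CLNSS}]\label{thm:ip}
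Let $T\subseteq\reals$ be finite, and put $L=\log^*|T|$. For some $N_0=O(\eps^{-1}L\log^2(L/\delta))$ there is an $(\eps,\delta)$-private algorithm that, given $t_1,\dots,t_N\in T$ with $N\ge N_0$, returns an element of $T\cap[\min_jt_j,\max_jt_j]$ with probability at least $1-\delta$.
\end{theorem}

The next lemma is the random stopping technique of Liu and Talwar~\cite{LT}. We include its short proof.

\begin{lemma}\label{lem:repeat}
Let $\cal A$ be an $(\eps,\delta)$-private algorithm that may output $\bot$, and let $0<\gamma<1$. Proceed in independent rounds. In each round, run $\cal A$ and return its output if it is not $\bot$. Otherwise, return $\bot$ with probability $\gamma$, and continue with the remaining probability. This procedure is $(2\eps,4\delta/\gamma)$-private.
\end{lemma}

\begin{proof}
Let $a_S(E)$ be the probability that a single round ends the procedure with an output in $E$, and let $a_S\ge\gamma$ be the probability that it ends the procedure at all. The final output lies in $E$ with probability $P_S(E)=a_S(E)/a_S$. A round is $(\eps,\delta)$-private, so $a_S(E)\le e^\eps a_{S'}(E)+\delta$ and $a_{S'}\le e^\eps a_S+\delta\le(e^\eps+\delta/\gamma)a_S$. Hence
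\[
P_S(E)\le e^\eps\left(e^\eps+\frac\delta\gamma\right)P_{S'}(E)+\frac\delta\gamma\le e^{2\eps}P_{S'}(E)+\frac{4\delta}\gamma .\qedhere
\]
\end{proof}

\subsection{Helly numbers and Tukey depth}\label{sec:helly}

The \emph{Helly number} of a nonempty set $Z\subseteq\reals^d$ is the least $h$ with the following property. If every $h$ or fewer members of a finite family of convex sets have a common point in $Z$, then so does the whole family. For finite $Z$, the Helly number equals the size of the largest hole~\cite{Hoffman,Averkov}.

The \emph{Tukey depth} $\td_S(z)$ is the minimum, over closed halfspaces $H$ containing $z$, of the number of points of $S$ in $H$. It is positive exactly when $z\in\conv(S)$. We need the following known form of the center point theorem (see~\cite{BO}).

\begin{lemma}\label{lem:center}
Let $Z$ have Helly number $h$, and let $\nu$ be a probability distribution on a finite set $G\subseteq Z$. There is a point $z\in Z$ such that $\nu(H)\ge1/h$ for every closed halfspace $H$ containing $z$.
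\end{lemma}

\begin{proof}
Consider the sets $\conv(B)$, for $B\subseteq G$ with $\nu(B)>1-1/h$. By the union bound, any $h$ of them share a point of $G$. Hence all of them share a point $z\in Z$. If a closed halfspace $H\ni z$ had $\nu(H)<1/h$, then $z$ would lie in $\conv(G\setminus H)$, which is disjoint from $H$.
\end{proof}

\section{The case of unrestricted outputs}\label{sec:free}

This section puts the coordinate-by-coordinate method of~\cite{BMNS} in the form that we need. As in~\cite{KMST}, we replace the upper level sets of the score by their convex hulls. For $y\in\conv(G)$, define
\[
\bar q_S(y)=\max\Big\{\min_{x\in B}q_S(x)\ \Big|\ B\subseteq G,\ y\in\conv(B)\Big\}.
\]
Then $\bar q_S(y)\ge\theta$ if and only if $y\in\conv\{x\in G\mid q_S(x)\ge\theta\}$, so $\bar q_S$ is quasi-concave. It has sensitivity $1$, because the family of sets $B$ in the maximum does not depend on $S$.

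\begin{definition}
A \emph{line query} consists of a nonempty set $T\subseteq\reals$ with $|T|\le2^{|G|+1}$ and, for each $t\in T$, a nonempty family $\B_t$ of nonempty subsets of $G$. We require that, for every function $q:G\to\reals$, the function
\[
Q(t)=\max_{B\in\B_t}\ \min_{x\in B}q(x)
\]
be quasi-concave on $T$. We write $Q_S$ for this function when $q=q_S$. An \emph{answer} is an element $t\in T$, and its \emph{error} is $\max_TQ_S-Q_S(t)$.
\end{definition}

If $q$ changes by at most $a$ at every point, then so does $Q$. In particular, $Q_S$ has sensitivity $1$. Also $\log^*|T|\le\log^*|G|+2$, so Theorem~\ref{thm:bns} answers a line query with a small error.

\begin{lemma}\label{lem:free}
Let $A\subseteq G$ be nonempty, and let $\phi:A\to\reals^m$. With $m$ line queries, each determined by $A$, $\phi$ and the earlier answers, one can compute a point $y\in\conv(\phi(A))$. If every answer has error at most $\xi$, then $y\in\conv(\phi(B))$ for some $B\subseteq A$ with $\min_Bq_S\ge\max_Aq_S-m\xi$.
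\end{lemma}

\begin{proof}
We choose $y_1,\dots,y_m$ in turn. Let $F_i\subseteq\reals^m$ be the flat on which the first $i$ coordinates equal $y_1,\dots,y_i$. We maintain the invariant that $F_i$ meets $\conv(\phi(A))$, and we put
\[
W_i=\max\Big\{\min_Bq_S\ \Big|\ B\subseteq A,\ \conv(\phi(B))\cap F_i\ne\emptyset\Big\}.
\]
Thus $W_0=\max_Aq_S$.

At step $i$, let $I_B$ be the projection of $\conv(\phi(B))\cap F_{i-1}$ onto the $i$-th axis, for each $B\subseteq A$. This is a closed interval, possibly empty, and it grows with $B$. Let $T$ consist of the endpoints of the nonempty intervals $I_B$, and let $\B_t=\{B\mid t\in I_B\}$. For any $q$ and $\theta$, we have $Q(t)\ge\theta$ exactly when $t\in I_{\{x\in A\,\mid\, q(x)\ge\theta\}}$. So $Q$ is quasi-concave, and we have defined a line query.

Let $y_i$ be its answer. Since $y_i$ lies in some $I_B$, the invariant is preserved. Moreover, $\max_TQ_S=W_{i-1}$ and $Q_S(y_i)=W_i$. If all errors are at most $\xi$, then $W_m\ge W_0-m\xi$. As $F_m=\{y\}$, this is the claim.
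\end{proof}

\section{Handling restricted outputs}\label{sec:restricted}

In this section we prove Theorem~\ref{thm:main}. Put
\[
D=d+1,\qquad m=D^2,\qquad M=\big\lceil(7\sqrt D)^D\big\rceil,\qquad R=\lceil2D\ln(2h)\rceil .
\]
For $x\in\reals^d$, let $\hat x=(x,1)\in\reals^D$ and $\phi(x)=\hat x\hat x^{\top}\in\reals^m$. We say that an affine function \emph{crosses} a set if its sign, taken in $\{-,0,+\}$, is not constant on that set.

\subsection{Splitting a set by a moment matrix}

Let $A\subseteq G$ and $\Sigma\in\conv(\phi(A))$. The matrix $\Sigma$ is positive semidefinite, of some rank $r$ with $1\le r\le D$. Write $\Sigma=U\Lambda U^\top$, where $U$ has $r$ orthonormal columns and $\Lambda$ is diagonal and positive definite. Put $L=\Lambda^{-1/2}U^\top$. Then $L\Sigma L^\top=I_r$, and $L$ maps the range of $\Sigma$ bijectively onto $\reals^r$.

Discard the points $x\in A$ for which $\hat x$ is not in the range of $\Sigma$. For each remaining point, put $u(x)=L\hat x/\|L\hat x\|$. By the usual volume argument, the unit sphere of $\reals^r$ has a net of radius $1/(3\sqrt D)$ with at most $(1+6\sqrt D)^r\le M$ points. Group the remaining points $x$ according to the net point nearest to $u(x)$.

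This gives $M$ sets $A_1,\dots,A_M\subseteq A$, some possibly empty, which we call the \emph{parts} of $(A,\Sigma)$. All choices are made by a fixed rule, so the parts depend only on $A$ and $\Sigma$. Two points $x,x'$ in the same part satisfy
\begin{equation}\label{eq:diam}
\|u(x)-u(x')\|\le\frac2{3\sqrt D}<\frac1{\sqrt{2D}} .
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that $\Sigma\in\conv(\phi(B))$ for some $B\subseteq A$. Then there is a probability distribution on the parts that meet $B$ such that every affine function crosses a random part with probability at most $1-1/(2D)$.
\end{lemma}

\begin{proof}
After deleting points of weight zero from $B$, write $\Sigma=\sum_{x\in B}\lambda_x\hat x\hat x^\top$ with all $\lambda_x>0$. The range of $\Sigma$ is then the span of the vectors $\hat x$, $x\in B$, so no point of $B$ is discarded. Put $\pi_x=\lambda_x\|L\hat x\|^2/r$. The identity $L\Sigma L^\top=I_r$ becomes
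\begin{equation}\label{eq:iso}
\sum_{x\in B}\pi_x\,u(x)u(x)^\top=\frac1rI_r .
\end{equation}
Taking traces gives $\sum_x\pi_x=1$. Draw $x$ according to $\pi$, and select the part that contains it.

Let $f(x)=\langle w,\hat x\rangle$ be an affine function. There is a vector $a\in\reals^r$ such that $\langle w,v\rangle=\langle a,Lv\rangle$ for all $v$ in the range of $\Sigma$. On every part, therefore, $f(x)$ has the sign of $\langle a,u(x)\rangle$. If $a=0$, no part is crossed. Otherwise, scale $f$ so that $\|a\|=1$.

By~\eqref{eq:iso}, the random variable $\langle a,u(x)\rangle^2$ has mean $1/r\ge1/D$. It is at most $1$, so it is at least $1/(2D)$ with probability at least $1/(2D)$. In that event, \eqref{eq:diam} shows that $\langle a,u(x')\rangle$ has the same nonzero sign for all $x'$ in the selected part.
\end{proof}

The step from isotropy to a margin is due to Forster~\cite{Forster}, and was used for point location by Kane, Lovett and Moran~\cite{KLM}. Those works put a given distribution in isotropic position. Here the distribution is allowed to depend on the matrix. For this reason any point of $\conv(\phi(B))$ will do, and Lemma~\ref{lem:free} supplies one.

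\subsection{A tree that surrounds a legal point}

Consider the complete $M$-ary tree of depth $R$. We attach a set $A_v\subseteq G$ to each node $v$, starting with $G$ at the root. If $A_v$ is empty, so are the sets of its children. Otherwise we \emph{process} $v$ as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:free} to $A_v$ and $\phi$, obtaining a matrix $\Sigma_v\in\conv(\phi(A_v))$.
\item Let $y_v\in\reals^d$ consist of the first $d$ entries of the last column of $\Sigma_v$.
\item If $v$ is not a leaf, attach the $M$ parts of $(A_v,\Sigma_v)$ to its children.
\end{enumerate}
The last column of $\phi(x)$ is $\hat x$. Hence $\Sigma_v\in\conv(\phi(B))$ implies $y_v\in\conv(B)$.

\begin{lemma}\label{lem:tree}
Suppose that every line query in the tree is answered with error at most $\xi$. Then there are processed leaves $v_1,\dots,v_D$, not necessarily distinct, such that $\conv\{y_{v_1},\dots,y_{v_D}\}$ contains a point of $Z$, and $\bar q_S\ge\OPT-(R+1)m\xi$ throughout this simplex.
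\end{lemma}

\begin{proof}
Call a node $v$ of depth $i$ \emph{alive} if $A_v$ contains a point of score at least $\OPT-im\xi$. The root is alive. If $v$ is alive, Lemma~\ref{lem:free} gives a set $B_v\subseteq A_v$ with
\[
\Sigma_v\in\conv(\phi(B_v))\qquad\text{and}\qquad\min_{B_v}q_S\ge\OPT-(i+1)m\xi .
\]
Every child whose set meets $B_v$ is thus alive.

Walk down from the root, choosing each child according to the distribution that Lemma~\ref{lem:split} gives for $B_v$. The walk ends at a random alive leaf $v$. Let $Y$ be the set of the points $y_v$, over the leaves that are reached with positive probability. Since $y_v\in\conv(B_v)$, we have $\bar q_S\ge\OPT-(R+1)m\xi$ on $Y$, and hence on $\conv(Y)$.

The sets along a path are nested. An affine function that crosses the set at a leaf therefore crosses all the sets on the path to it. By Lemma~\ref{lem:split}, every affine function $f$ satisfies
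\begin{equation}\label{eq:cross}
\Pr[f\text{ crosses }A_v]\le\Big(1-\frac1{2D}\Big)^R\le\frac1{2h}.
\end{equation}

Fix a point $x_v\in A_v$ at each alive leaf. Let $\nu$ be the distribution of $x_v$ at the end of the walk, and let $z\in Z$ be the point that Lemma~\ref{lem:center} gives for $\nu$. We claim that $z\in\conv(Y)$.

If not, there is an affine function $f$ with $f(z)=0$ that is negative on $Y$. By the choice of $z$, we have $\Pr[f(x_v)\ge0]\ge1/h$. Together with~\eqref{eq:cross}, this yields a leaf $v$, reached with positive probability, such that $f(x_v)\ge0$ and $f$ does not cross $A_v$. Then $f\ge0$ on all of $A_v$. Since $y_v\in\conv(A_v)$, we get $f(y_v)\ge0$, a contradiction.

By Carath\'eodory's theorem, $z$ lies in the convex hull of at most $D$ points of $Y$.
\end{proof}

\subsection{Searching the tree privately}\label{sec:search}

We use the parameters
\[
J=D(R+1)m,\quad p=\frac{M^{-DR}}4,\quad\gamma=\frac{\beta p}4,\quad\eps_1=\frac\eps{4(J+1)},\quad\delta_1=\frac{\gamma\delta}{4J},\quad\tau=\frac1{\eps_1}\ln\frac1\gamma .
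\]
Since $R=O(d\ell)$ and $\log M=O(d\log(2d))$, we have
\begin{equation}\label{eq:params}
(R+1)m=O(d^3\ell),\qquad\frac1{\eps_1}=O\Big(\frac{d^4\ell}\eps\Big),\qquad\log\frac1{\delta_1}=O\Big(d^3\ell\log(2d)+\log\frac1{\beta\delta}\Big).
\end{equation}

The search receives two public numbers $\theta$ and $\xi$, and an $(\eps_1,\delta_1)$-private procedure that answers line queries. A \emph{trial} consists of three steps.
\begin{enumerate}
\item Choose leaves $v_1,\dots,v_D$ uniformly and independently. Process the nodes on the paths from the root to these leaves, from the top down and each node only once. If one of these nodes has an empty set, output $\bot$.
\item If $\conv\{y_{v_1},\dots,y_{v_D}\}$ contains no point of $Z$, output $\bot$. Otherwise choose such a point $z$ by a fixed rule.
\item If $\bar q_S(z)+\Lap(1/\eps_1)\ge\theta-(R+1)m\xi$, output $z$. Otherwise output $\bot$.
\end{enumerate}
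The \emph{search} repeats independent trials as in Lemma~\ref{lem:repeat}, with stopping probability $\gamma$.

\subsubsection{Privacy analysis}

\begin{lemma}\label{lem:privacy}
The search is $(\eps/2,\delta)$-differentially private.
\end{lemma}

\begin{proof}
A trial accesses $S$ through at most $J$ line queries and one noisy evaluation of $\bar q_S$. Each access is specified by the random leaves and the earlier answers. By composition, a trial is $(\eps/4,\gamma\delta/4)$-private. Now apply Lemma~\ref{lem:repeat}.
\end{proof}

\subsubsection{Utility analysis}

\begin{lemma}\label{lem:utility}
Let $S$ be a database with $\OPT\ge\theta$. Suppose that, on $S$, the procedure answers any given line query with error at most $\xi$ with probability at least $1-\delta_1$. Then, with probability at least $1-\beta/2$, the search returns a point $z\in Z$ with
\[
\bar q_S(z)\ge\theta-(R+1)m\xi-\tau .
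\]
\end{lemma}

\begin{proof}
The computation at a node depends only on $S$, on the results at its ancestors, and on fresh randomness. We may therefore analyze a trial as if the whole tree were processed first and the leaves were chosen afterwards.

The tree involves at most $2mM^R$ line queries, and $\delta_1\le1/(4mM^R)$. So the hypothesis of Lemma~\ref{lem:tree} holds with probability at least $1/2$. Given such a tree, the trial chooses the leaves provided by that lemma with probability at least $M^{-DR}$. It then finds a point $z$ with $\bar q_S(z)\ge\theta-(R+1)m\xi$, and outputs it if the noise is nonnegative. Hence a trial outputs a point with probability at least $p$.

It follows that the expected number of trials is at most $1/p$. Each trial causes the search to return $\bot$ with probability at most $\gamma$. It outputs a point that violates the asserted inequality only if its noise exceeds $\tau$, which has probability $\gamma/2$. The total failure probability is at most $3\gamma/(2p)<\beta/2$.
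\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number $\OPT$ has sensitivity $1$. Compute
\[
\theta=\OPT+\Lap(2/\eps)-\frac2\eps\ln\frac2\beta .
\]
This step is $(\eps/2,0)$-private, and with probability at least $1-\beta/2$ we have $\OPT-\frac4\eps\ln\frac2\beta\le\theta\le\OPT$.

Run the search with this $\theta$. Answer the line queries by Theorem~\ref{thm:bns} with parameters $(\eps_1,\delta_1)$, and let $\xi=2^{O(\log^*|G|)}\eps_1^{-1}\log(1/\delta_1)$ be the resulting error bound. By Lemma~\ref{lem:privacy}, the whole algorithm is $(\eps,\delta)$-private. By Lemma~\ref{lem:utility}, with probability at least $1-\beta$ it returns $z\in Z$ with
\[
\bar q_S(z)\ge\OPT-(R+1)m\xi-\tau-\frac4\eps\ln\frac2\beta .
\]
Substituting~\eqref{eq:params} gives the stated value of $\Delta$.
\end{proof}

\subsection{Convex programs}

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
Let $g_S(x)$ be the number of input sets that miss $x$. We first choose a bound on the objective. For $t\in c(G)$, let $g(t)$ be the minimum of $g_S$ over $\{x\in G\mid c(x)\le t\}$. Let $g^-(t)$ be its minimum over $\{x\in G\mid c(x)<t\}$, or $\infty$ if this set is empty.

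Let $k=O(\Delta)$ exceed the error bound of Theorem~\ref{thm:bns} for $T=c(G)$ and parameters $(\eps/2,\beta\delta/2)$. Apply that theorem to
\[
Q_S(t)=\min\{2k-g(t),\ g^-(t)\}.
\]
This function has sensitivity $1$. It is the minimum of a nondecreasing and a nonincreasing function, so it is quasi-concave. Since $g(c(x^*))=0$, there is a smallest $t$ with $g(t)\le k$, and at that $t$ we have $Q_S(t)\ge k$. With probability at least $1-\beta/2$, we thus obtain a value $t$ with $Q_S(t)>0$. Then $g(t)<2k$. Also $g^-(t)>0$, which forces $t\le c(x^*)$.

Now apply Theorem~\ref{thm:main}, with parameters $\eps/2$, $\delta/2$ and $\beta/2$, to the set $\{x\in G\mid c(x)\le t\}$ and the score $-g_S$. By Carath\'eodory's theorem, a successful output $z\in Z$ is a convex combination of $d+1$ points $x$ with $c(x)\le t$ and $g_S(x)\le2k+O(\Delta)$. Hence $c(z)\le t$. A convex set that misses $z$ must miss one of these points, so $g_S(z)=O(d\Delta)$.
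\end{proof}

\begin{remark}\rm
The corollary has a consequence that does not mention privacy. Let $C_1,\dots,C_n,C$ be independent and identically distributed convex sets that contain a fixed $x^*\in G$. Let $z$ be the output on $C_1,\dots,C_n$, with $\bot$ replaced by a fixed point. Exchanging $C$ with $C_i$ shows that $\Pr[z\notin C]\le e^\eps\Pr[z\notin C_i]+\delta$. Averaging over $i$ gives $\Pr[z\notin C]=O(d\Delta/n+\beta+\delta)$. So $\poly(d,\ell,\log(2/\alpha))\cdot2^{O(\log^*|G|)}/\alpha$ sampled constraints suffice to make $\Pr[z\notin C]\le\alpha$. The bound of~\cite{DLOR} for the exact optimum of the sampled program does not involve $|G|$, but it is linear in $h$, which is $2^d$ for integer programs.
\end{remark}

\section{A linear dependence on $\log^*|G|$ via subsampling}

The factor $2^{O(\log^*|G|)}$ enters only through the answers to line queries. When the score can be estimated from a sample, we answer them instead by the subsampling method of Nissim, Tsfadia and Yan~\cite{NTY}.

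\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We take $k_0\ge\eps^{-1}\log^*|G|$. We may then assume that $\eps^{-1}\log^*|G|\le n$, since otherwise (a) is vacuous and (b) is trivial. Let $N$ be the number of points that Theorem~\ref{thm:ip} requires for domain size $2^{|G|+1}$ and parameters $(\eps_1,\delta_1)$. Put $\eta=1/(8(R+1)m)$, and require also that
\[
k_0\ge\max\Big\{4\tau,\ \frac{3N}{\eta^2}\ln\frac{4N(2n+1)^{D}}\beta\Big\}.
\]
By~\eqref{eq:params}, a value of the stated form satisfies these conditions.

\medskip\noindent{\bf The scores.}
In case (a), put $k=n/h$, $q_S(x)=\min\{\td_S(x),k\}$ and $\theta=k$. Lemma~\ref{lem:center}, applied to the empirical distribution of $S$, shows that $\OPT=\theta$. In case (b), put $k=k_0$, $q_S(x)=-\min\{g_S(x),k\}$ and $\theta=0$, where $g_S(x)$ counts the halfspaces that miss $x$. Again $\OPT=\theta$. In both cases $k\ge k_0$.

\medskip\noindent{\bf Answering line queries.}
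Assign each index in $\{1,\dots,n\}$ independently and uniformly to one of $N$ batches, and keep this assignment for the whole search. Let $S_j$ consist of the records in batch $j$. Define $q_j$ in the same way as $q_S$, with $\td_S$ or $g_S$ replaced by $N\cdot\td_{S_j}$ or $N\cdot g_{S_j}$.

Given a line query, let $Q_j$ be the function that it associates with $q_j$, and let $t_j$ be the smallest maximizer of $Q_j$. Answer by applying Theorem~\ref{thm:ip} to $t_1,\dots,t_N$. Run the search with this procedure and with $\xi=2\eta k$.

\medskip\noindent{\bf Privacy.}
For every fixed assignment, changing one record changes at most one $t_j$. Each answer is therefore $(\eps_1,\delta_1)$-private, and Lemma~\ref{lem:privacy} applies.

\medskip\noindent{\bf Utility.}
In case (a), call a set of indices \emph{relevant} if it indexes the input points in some closed halfspace. In case (b), call it relevant if it indexes the input halfspaces that miss some point. Since $n$ linear forms on $\reals^D$ have at most $(2n+1)^D$ sign patterns, there are at most $(2n+1)^D$ relevant sets.

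Let $I$ be relevant, and let $I_j$ be its intersection with batch $j$. Chernoff's bound gives
\[
\Pr\Big[\,\big|\min\{N|I_j|,k\}-\min\{|I|,k\}\big|>\eta k\,\Big]\le2e^{-\eta^2k/(3N)} .
\]
Indeed, if $|I|\le k$, then $|I_j|$ is binomial with mean at most $k/N$, and we bound a deviation of $\eta k/N$. If $|I|>k$, only the event $|I_j|<(1-\eta)k/N$ matters.

By the union bound, with probability at least $1-\beta/2$ we have $|q_j-q_S|\le\eta k$ on $G$ for all $j$. Fix an assignment with this property. Every line query then satisfies $|Q_j-Q_S|\le\eta k$, so each $t_j$ has error at most $\xi$. By quasi-concavity, so does every element of $T$ that lies between two of the $t_j$.

Lemma~\ref{lem:utility} now applies. With probability at least $1-\beta/2$, the output $z\in Z$ satisfies
\[
\bar q_S(z)\ge\theta-k/4-\tau\ge\theta-k/2 .
\]
In case (a), $z$ is a convex combination of points of depth at least $k/2$, so its own depth is at least $k/2=n/(2h)$. In case (b), $z$ is a convex combination of $d+1$ points, each missed by at most $k/2$ halfspaces. So at most $(d+1)k/2$ halfspaces miss $z$.
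\end{proof}

\section{Lower bounds}

The arguments that involve $h$ rest on the following fact. If $V$ is a hole of $G$, then every $V'\subseteq V$ satisfies $\conv(V')\cap G=V'$.

\subsection{Optimization}

On a hole, convexity places no restriction on the score, so the problem becomes one of private selection. Lower bounds for selection are known~\cite{SU}, and Stemmer and Tsfadia~\cite{ST} study a related task whose records are sets. We give a direct tracing argument that covers the range of $\delta$ in Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The records are convex sets. Let $q_S(x)$ count the records that contain $x$, and use the score $\bar q_S$. It is quasi-concave, has sensitivity $1$, and equals $q_S$ on $G$ when the records are nested.

Put $s=\lfloor1/\eps\rfloor$ and $r=\lfloor\log_{32}h\rfloor-1$, so that $n=rs$. Fix a hole $V_{r+1}$ of size $32^{r+1}$. For $j=r,\dots,1$, let $V_j$ be a uniformly random subset of $V_{j+1}$ of size $32^j$, and put $V_0=\emptyset$. The database $S$ consists of $s$ copies of $\conv(V_j)$ for each $j=1,\dots,r$. The points of $V_1$ have score $n$, and the points of $G\setminus V_r$ have score $0$.

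Let $z$ be the output on $S$, and put $p_j=\Pr[z\in V_j\setminus V_{j-1}]$ for $1\le j\le r+1$. Fix $j\le r$. Form $S'$ by redrawing $V_j$ from its conditional distribution given the other sets, and let $z'$ be the output on $S'$. The databases $S$ and $S'$ have the same distribution, and they differ in at most $s$ records.

Given the other sets, $z'$ is independent of the original $V_j$, and each point of $V_{j+1}\setminus V_{j-1}$ belongs to $V_j$ with probability at most $1/32$. Applying the definition of privacy $s$ times, and using $s\eps\le1$, we get
\[
p_j\le e\cdot\Pr[z'\in V_j\setminus V_{j-1}]+3s\delta\le\frac e{32}(p_j+p_{j+1})+3s\delta .
\]
Summing over $j\le r$ gives $\Pr[z\in V_r]\le e/16+3n\delta<1/2$. Hence, on some database, the output has score $0$ with probability greater than $1/2$.
\end{proof}

\subsection{A point of the domain in the convex hull}

For the grid we need the one-dimensional lower bound in a form with a very small success probability. The construction below is that of Bun et al.~\cite{BNSV}, with a large alphabet. An \emph{interior point} of a database in an ordered set is an element between its minimum and its maximum, inclusive.

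\begin{lemma}\label{lem:bnsv}
Let $b\ge2$, $X_1=b$ and $X_{j+1}=b^{X_j+1}$. For each $j$ there is a distribution ${\cal D}_j$ on $\{1,\dots,X_j\}^j$ on which every $(1,\delta)$-private algorithm finds an interior point with probability at most $j(e/b+\delta)$.
\end{lemma}

\begin{proof}
Let ${\cal D}_1$ be uniform. If the single record is replaced by a constant, the output equals the original record with probability at most $1/b$. Privacy then gives the bound $e/b+\delta$.

For the induction step, identify $\{1,\dots,X_{j+1}\}$ with the strings of length $X_j+1$ over $b$ letters, in lexicographic order. Draw $(k_1,\dots,k_j)$ from ${\cal D}_j$, and draw a uniform string $w_0$. For $1\le i\le j$, let $w_i$ copy the first $k_i$ letters of $w_0$ and continue with independent uniform letters. Let ${\cal D}_{j+1}$ be the distribution of $(w_0,\dots,w_j)$.

Let $w$ be the output of a private algorithm on this database, and let $k$ be the length of the longest common prefix of $w$ and $w_0$. If $w$ is an interior point, then $k\ge\min_ik_i$.

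Changing one $k_i$ affects only $w_i$, so $k$ is a $(1,\delta)$-private function of $(k_1,\dots,k_j)$. By induction, $\min_ik_i\le k\le\max_ik_i$ with probability at most $j(e/b+\delta)$. If $k>\max_ik_i$, then $w$ agrees with $w_0$ at position $\max_ik_i+1$. Given the $k_i$, that letter of $w_0$ is uniform and independent of $w_1,\dots,w_j$. Replacing $w_0$ by a constant shows that this event has probability at most $e/b+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:piplower}]
Draw the $n$ records independently and uniformly from a hole of size $h$. A successful output must equal one of them. By privacy, it equals any given record with probability at most $e/h+\delta$. Thus $n(e/h+\delta)\ge1/2$, which gives $n\ge h/(4e)\ge h/11$.

Now let $G$ be the grid. Put $b=12n$ and $j=\lceil n/2^{d-1}\rceil$, and suppose that $X_j\le X$. Consider the $2^{d-1}$ lines obtained by fixing the first $d-1$ coordinates to a vertex of the cube $[0,1/X]^{d-1}$. Distribute the $n$ records among these lines, at most $j$ to a line. On a line with $i\ge1$ records, draw their last coordinates from ${\cal D}_i$, scaled by $1/X$ and independently of the other lines.

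The first $d-1$ coordinates of a grid point in $\conv(S)$ form a vertex of that cube. Such a point therefore lies on one of the lines, and is a convex combination of the records on that line alone. By Lemma~\ref{lem:bnsv} and the union bound over the lines, the algorithm succeeds with probability at most $n(e/b+\delta)<1/2$. This contradiction shows that $X_j>X$.

Finally, $X_{i+1}^3\le2^{X_i^3}$ for all $i$, because $X_i\ge b\ge12$. Hence $\log^*X\le\log^*X_j\le j+\log^*n+O(1)$. The bound follows from $n>2^{d-1}(j-1)$.
\end{proof}

\section{Conclusions}

In fixed dimension, the error of private quasi-concave optimization over a finite point set is determined, up to a polynomial and the dependence on the privacy parameters, by $\log h$ and $2^{\log^*|G|}$. The bound remains polynomial in the dimension on the grid, where $h=2^d$.

Two gaps remain. Our upper bound is cubic in $\log h$ and our lower bound is linear, and we do not know the correct exponent even in the plane. Also, our algorithms enumerate subsets of $G$ and run exponentially many trials. For the grid in fixed dimension, it is open whether the guarantees of Theorem~\ref{thm:linear} can be achieved by our approach in time polynomial in $n$ and $\log X$.

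\end{document}
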